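# The Exact Price of Certifying a Risk CDF in Federated Evaluation: A Semicircle Law and an Obstacle Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A server wants to bound, for every threshold, the fraction of unseen clients whose risk exceeds that threshold. It has access to $K$ clients with $n$ samples each. The DKW-type certificates of Najafi, Mahdizadeh Sani and Farnia do this with a horizontal delay of order $\sqrt{\log K/n}$ and a vertical slack of $K^{-1/2+o(1)}$. We determine how far they can be improved. For every delay $\tau\sqrt{\log K/n}$, we find the exact exponent of the optimal slack under three kinds of access. With ordinary loss queries it is $\min\{\tau^2,1\}/2$. Under client-level local differential privacy it follows a semicircle law, $\int_0^\tau\sqrt{(1-\pi^2s^2/4)_+}\,ds$, attained with one bit per client. With access to all the data, it is given by an obstacle problem for subharmonic functions. The slack $K^{-1/2+o(1)}$ is therefore first reached at $\tau=1$, at $\tau=2/\pi$, and at a constant strictly between $0.52$ and $2/\pi$, respectively. The same exponents hold under $f$-divergence meta-distributional shifts with a bounded density ratio.

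## 1. Introduction

Federated evaluation involves two layers of sampling. Clients are drawn from a meta-distribution $\mu$, and each client draws a private dataset from its own distribution. The risk $R(h,P)$ of a model $h$ at a client $P$ is thus seen only through noise, and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality does not apply to it directly.

Najafi, Mahdizadeh Sani and Farnia [1, Theorem 4.1] absorb this noise by moving the threshold. Let $\widehat{\mathsf{QV}}_k(h)$ be the empirical loss of client $k$. They show that, with probability $1-\delta$ and for all $\lambda$,

$$
\mu\big(R(h,P)\ge\lambda\big)\le \frac1K\sum_{k=1}^K\mathbb 1\Big(\widehat{\mathsf{QV}}_k(h)\ge\lambda-\sqrt{\tfrac{\log((K+1)/\delta)}{2n}}\Big)+\sqrt{\tfrac{\log(2(K+1)/\delta)}{2K}} .
$$

Their Theorem 5.3 is an analogue for $f$-divergence shifts of $\mu$. Such a certificate is conservative in two directions. It reacts late to $\lambda$, which we call *delay*, and it lies too high, which we call *slack*. The optimality statement in [1, Remark 7.4] says that both errors vanish in the limit. It leaves open how small they can be together.

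**Our Contribution:** We find the optimal slack, up to a factor $K^{o(1)}$, at every delay $\tau\sqrt{\log K/n}$. The last column below is the least $\tau$ at which the slack is $K^{-1/2+o(1)}$. The argument of [1], applied in both directions, gives $\tau=\sqrt2$.

| The server receives | Optimal slack exponent | Critical $\tau$ |
|---|---|---|
| empirical losses (Theorem 4.1) | $\min\{\tau^2,1\}/2$ | $1$ |
| locally private messages (Theorem 4.2) | $\int_0^\tau\sqrt{(1-\pi^2s^2/4)_+}\,ds$ | $2/\pi$ |
| all the data (Theorem 4.4) | $\min\{V(\tau),1/2\}$ | $\tau_*\in(0.52,\,2/\pi)$ |

Here $V$ is the value of an obstacle problem in the plane. The order of the delay in [1] is thus necessary at its slack, but the constant can be improved. At shorter delays the gain in slack is polynomial in $K$. For example, at $\tau=2/\pi$, exact empirical losses permit only a slack of about $K^{-0.203}$, while one private bit per client gives $K^{-1/2+o(1)}$.

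The closest statistical results concern binomial mixtures. They give rates up to constant factors for Wasserstein error [2, 3] and for threshold probabilities under a margin condition [4]. In our problem, a constant factor in the resolution changes the exponent of $K$, so both bounds need sharp constants. Appendix A compares the results and credits the techniques we borrow.

## 2. Notations and Preliminaries

We write $N=\log K$, $\zeta=x+\mathrm iy$, and $b_i(\theta)=\binom ni\theta^i(1-\theta)^{n-i}$. All limits are taken along sequences with

$$
K\to\infty,\qquad n/\log K\to\infty,\qquad \log n=K^{o(1)} .
$$

The second condition is the one used in [1]. The third excludes only extremely large local datasets. The $o(1)$ terms never depend on $\mu$. Put

$$
\rho(s)=\sqrt{(1-\pi^2s^2/4)_+},\qquad \Sigma(\tau)=\int_0^\tau\rho(s)\,ds,\qquad \vartheta(\zeta)=\tfrac12\Big(1+\sin\big(\zeta\sqrt{N/n}\big)\Big).
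$$

The area formula for an ellipse gives, for real $\xi$,

$$
\int_0^\infty\sqrt{(\rho(s)^2-\xi^2)_+}\;ds=\tfrac12(1-\xi^2)_+ . \tag{1}
$$

In particular, $\Sigma(\tau)=1/2$ exactly when $\tau\ge2/\pi$.

Let $\mathrm{kl}$ be the Bernoulli relative entropy. For $q=i/n\in(0,1)$ we use the standard Stirling bounds

$$
b_i(\theta)=b_i(q)e^{-n\,\mathrm{kl}(q,\theta)},\qquad \frac1{\sqrt{8nq(1-q)}}\le b_i(q)\le\frac1{\sqrt{2\pi nq(1-q)}} . \tag{2}
$$

They imply, uniformly for bounded real $x,z$ with $i/n=\vartheta(z)$,

$$
b_i(\vartheta(x))=n^{-1/2}K^{-(x-z)^2/2+o(1)} . \tag{3}
$$

For complex $\varphi$ one has $|\sin^2(\varphi/2)|+|\cos^2(\varphi/2)|=\cosh(\operatorname{Im}\varphi)$. Hence

$$
\sum_i|b_i(\vartheta(\zeta))|=\big(|\vartheta(\zeta)|+|1-\vartheta(\zeta)|\big)^n=\cosh^n\big(y\sqrt{N/n}\big)\le K^{y^2/2}. \tag{4}
$$

## 3. Problem Definition

**Data Generation:** The model $h$ is fixed and its loss lies in $[0,1]$. We identify a client with the law $P$ of its loss, and write $\theta=R(h,P)$ for the mean. Clients $P_1,\dots,P_K$ are drawn independently from an arbitrary $\mu$, and each holds $n$ independent losses. The target is $S_\mu(\lambda)=\mu(\theta\ge\lambda)$.

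**Server-Client Query Policy:** We compare three policies.

- *loss:* The server receives the empirical means $\widehat{\mathsf{QV}}_k(h)$. This is what the CDF bounds of [1] use.
- *priv:* Clients speak once, in order, through channels that may depend on earlier messages and on the server's randomness. Changing a client's entire dataset changes the probability of any set of messages by a factor of at most $e^\alpha$, for a fixed $\alpha>0$.
- *full:* The server receives all $Kn$ losses.

**Our Problem Setup:** Fix $\delta\in(0,1/4]$. A certificate with delay $\Delta$ and slack $v$ is a random function $\widehat E$ such that, for every $\mu$, with probability at least $1-\delta$,

$$
S_\mu(\lambda)\le\widehat E(\lambda)\le S_\mu(\lambda-\Delta)+v\qquad\text{for all }\lambda\in\mathbb R. \tag{5}
$$

Let $v_{\rm loss}$, $v_{\rm priv}$ and $v_{\rm full}$ be the infima of the achievable slacks. Unless stated otherwise, $\Delta=\tau\sqrt{N/n}$ for a fixed $\tau>0$.

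## 4. Non-Robust (Ordinary) Limits

We start with the queries used in [1]. With these, counting empirical losses above a shifted threshold is optimal once the shift is tuned.

**Theorem 4.1.** $v_{\rm loss}=K^{-\min\{\tau^2,1\}/2+o(1)}$.

The obstruction is that an empirical mean does not reveal how noisy it is. A client can remove this obstruction by replacing each loss $\ell$ with an independent $\mathrm{Bernoulli}(\ell)$ bit. The sum $X$ of these bits is exactly $\mathrm{Binomial}(n,\theta)$, and this known noise can be partly inverted.

**Theorem 4.2 (Semicircle law).** For every fixed $\alpha>0$,

$$
v_{\rm priv}=K^{-\Sigma(\tau)+o(1)} .
$$

The upper bound is attained by an explicit one-round protocol in which each client sends one bit. The lower bound holds already for the 0–1 loss.

Identity (1) explains the formula. Binomial noise damps the frequency $\xi\sqrt{nN}$ by $K^{-\xi^2/2}$, and sampling error is $K^{-1/2}$. On a logarithmic scale, the usable signal is therefore the parabola $(1-\xi^2)_+/2$. Identity (1) slices this parabola into semicircles. Each slice is realized by one short smoothing kernel, and the delay pays for the slices with $s\le\tau$.

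Without privacy the server can do better. Clients whose risks lie in $[\lambda-\Delta,\lambda)$ may be counted either way in (5), so their scores may have a large variance. The next definition measures what this freedom is worth.

**Definition 4.3.** Let $T_\tau=\{x\in\mathbb R:|x|\ge\tau\}$. Let $\mathcal U_\tau$ be the set of subharmonic functions $U$ on $\mathbb C$ with

$$
U\le0\ \text{ on }T_\tau,\qquad U(\zeta)\le\Omega_\tau(\zeta):=\tfrac12\big(1+\operatorname{dist}(\zeta,T_\tau)^2\big)\ \text{ on }\mathbb C .
$$

Define $V(\tau)=\sup\{U(x):U\in\mathcal U_\tau,\ x\in\mathbb R\}$.

**Theorem 4.4.** The function $V$ is continuous and nondecreasing, and

$$
v_{\rm full}=K^{-\min\{V(\tau),1/2\}+o(1)} .
$$

The lower bound holds already for the 0–1 loss. For $0<\tau\le2/\pi$ and $c=1+\tau^2/2$,

$$
V(\tau)>\Sigma(\tau),\qquad \min\{V(\tau),1/2\}\le c\,\Sigma(\tau/\sqrt c). \tag{6}
$$

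Consequently $V(\tau)=\tau+O(\tau^3)$ as $\tau\to0$, and $\tau_*=\min\{\tau:V(\tau)\ge1/2\}$ satisfies $0.52<\tau_*<2/\pi$.

The proofs are in Appendices B and C. The lower bound of Theorem 4.1 needs non-binary losses. For the 0–1 loss the empirical mean is sufficient, so Theorem 4.4 describes ordinary loss queries as well.

## 5. $f$-Divergence Meta-Distributional Shifts

The robust programs of [1] cap the client weights at a constant $\Lambda$. Accordingly, fix a convex $f$ with $f(1)=0$, a radius $\varepsilon\ge0$ and $1\le\Lambda<\infty$, and let

$$
J_\mu(\lambda)=\sup\big\{\mu'(\theta\ge\lambda):\ \mathcal D_f(\mu'\Vert\mu)\le\varepsilon,\ \ d\mu'/d\mu\le\Lambda\big\}.
$$

Let $v^{f}$ be the optimal slack when $J_\mu$ replaces $S_\mu$ in (5).

**Theorem 5.1.** Under each of the three policies, the ordinary optimal slack $v$ satisfies $v/(4\Lambda)\le v^f\le\Lambda v$. All three exponents therefore carry over to $J_\mu$.

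The cap has to be read as an assumption on the shift, also in [1, Theorem 5.3]. Without it, a KL ball forces a slack of at least $\varepsilon/\log(4K)$ for large $K$. Appendix D proves both statements.

## 6. Minimax Optimality, Privacy, and Computational Efficiency

**Remark 6.1 (Local sample size).** A delay $\Delta$ corresponds to $n=\tau^2\Delta^{-2}\log K$. At slack $K^{-1/2+o(1)}$, the analysis of [1] gives the coefficient $\tau^2=2$. The optimal coefficients are $1$, $4/\pi^2$ and $\tau_*^2>0.27$. The condition $n/\log K\to\infty$ is itself needed for a polynomially small slack: if $n=O(\log K)$ and $\Delta\to0$, then $v_{\rm full}=K^{-o(1)}$.

**Remark 6.2 (Privacy and faulty clients).** Differential privacy is left open in [1, Remark 7.3]. Compared with full access, its cost is polynomial in $K$ for $\tau<2/\pi$ and subpolynomial for $\tau\ge2/\pi$. The exponent $\Sigma(\tau)$ is also exact for non-private certificates that must tolerate an adversary who inspects the data and replaces up to $\sqrt K$ datasets.

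**Remark 6.3 (Computation).** In Theorem 4.2, a client expands one Chebyshev polynomial in the Bernstein basis. The server evaluates a trigonometric polynomial of degree at most $\sqrt{n\log K}$. Both take polynomial time. The upper bound of Theorem 4.4 is an existence result.

Appendix E proves Remarks 6.1 and 6.2.

## 7. Conclusion

We have determined the exponent of the best trade-off between delay and slack for federated risk CDF certificates, under three query policies and under capped $f$-divergence shifts. We do not have a closed form for $V$ or $\tau_*$. We have also not optimized the $K^{o(1)}$ factors, which may matter for networks of moderate size.

## Appendix A. Complementary Review of Previous Works

### A.1 Binomial mixtures

After rounding, our data are binomial counts. The optimal Wasserstein error for their mixing law has order $(n\min\{n,\log K\})^{-1/2}$ in the ranges treated in [2, 3]. Lin et al. [4] show that this resolution also governs a single threshold probability under a margin condition. They too exploit the fact that variance inflation concentrates near the threshold. Lee and Kennedy [6] treat smooth mixing densities. Brennan et al. [7] obtain conservative tail estimates by inverting a DKW band. Lee and Valiant [8] assume a gap around the threshold and sample adaptively. To our knowledge, the exponents $\Sigma$ and $V$ are new.

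### A.2 Techniques

Duality between two-point bounds and linear estimators is developed in [9, 10], and [10] combines it with complex analysis to compute exponents in other problems. Under local privacy, total variation takes the role of Hellinger distance [11, 14]. Localizing a polynomial estimator by sample splitting and truncation follows [12]; see also [4]. Our elementary kernels are Kaiser–Bessel windows [13].

Lemma C.1 sharpens the coefficient bounds $(n+1)e^{j^2/n}$ of [3] and $4e^{2j^2/n}$ of [5] to the exponent $j^2/(2n)$. Like [5], it uses Cauchy's formula. The KL example in Appendix D is the rare-event construction of [18].

### A.3 Results used without proof

Besides textbook facts, we use the following four results.

- **Private contraction** [14]. If two laws of a client's dataset are at total variation distance $d$, the *priv* transcripts have KL divergence at most $4(e^\alpha-1)^2Kd^2$.
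- **Subharmonic compactness** [15, Theorem 4.1.9]. Let $U_j$ be subharmonic on $\mathbb C$, locally uniformly bounded above, and not tending to $-\infty$ locally uniformly. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $U$. Along it, $\limsup\sup_AU_j\le\sup_AU$ for every compact $A$.
- **Extension from a point** [16]. Let $\psi$ be subharmonic on a disc $B$, with $\psi(x_0)>-\infty$ at some $x_0\in B$. There is a holomorphic $w$ on $B$ with $w(x_0)=1$ and $\int_B|w|^2e^{-\psi}\le C_Be^{-\psi(x_0)}$, where $C_B$ depends only on $B$.
- **Median of means** [17]. From $K$ i.i.d. copies of $W$, one can estimate $\mathbb EW$ within $C\sqrt{\mathbb EW^2\log(1/\delta')/K}$ with probability $1-\delta'$, provided $\delta'\le1/2$ and $\log(1/\delta')\le K/C$. Here $C$ is universal.

## Appendix B. Networks That the Server Cannot Tell Apart

**Lemma B.1.** If the transcripts under $\mu_0$ and $\mu_1$ are at total variation distance below $1/2$, then every certificate has $v\ge S_{\mu_1}(\lambda)-S_{\mu_0}(\lambda-\Delta)$ for every $\lambda$. In particular, $v\ge1/(4\sqrt K)$ under every policy when $\Delta<1$.

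*Proof.* The event $\widehat E(\lambda)\ge S_{\mu_1}(\lambda)$ has probability at least $3/4$ under $\mu_1$, and hence more than $1/4$ under $\mu_0$. It therefore meets the event (5) for $\mu_0$.

For the last claim, let each client have constant loss $0$ or $1$, the latter with probability $1/2$ under $\mu_0$ and $1/2+1/(4\sqrt K)$ under $\mu_1$. The total KL divergence is at most $1/4$. Apply Pinsker's inequality and take $\lambda=1$. ∎

**A pair of networks from an odd measure.** Fix $t>\tau$, and let $R>t$ satisfy $R^2N/n\to0$. Let $G^\circ$ be uniform on $\mathcal T=\{t\le|x|\le R\}$. For a signed measure $\nu$ on $\mathcal T$, put $p_i^\nu=\int b_i(\vartheta(x))\,d\nu$, and write $p^\circ=p^{G^\circ}$.

Suppose that $\nu$ is odd, with total variation norm $\|\nu\|\le1$ and Jordan decomposition $\nu^+-\nu^-$. Then

$$
G_1=\nu^++(1-\|\nu\|/2)G^\circ,\qquad G_0=\nu^-+(1-\|\nu\|/2)G^\circ
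$$

are probability measures. Under $\mu_j$, a client draws $x\sim G_j$ and has $\mathrm{Bernoulli}(\vartheta(x))$ losses. Its count is sufficient for its dataset; call the law of the count $p^{(j)}$. For large $K$ we have $\vartheta(t)-\vartheta(-t)>\Delta$, so

$$
S_{\mu_1}(\vartheta(t))-S_{\mu_0}(\vartheta(t)-\Delta)=\nu([t,R]),\qquad p^{(1)}-p^{(0)}=p^\nu,\qquad p^{(0)}\ge p^\circ/2. \tag{7}
$$

The next lemma supplies an explicit $\nu$.

**Lemma B.2.** Fix $c\ge1$, $0<t<2\sqrt c/\pi$ and a sufficiently small $\eta>0$. For large $K$ there is a real odd function $\nu$, vanishing on $[-t,t]$, such that:

- (a) $|\nu(x)|\le K^{-\eta x^2/2}$;
- (b) $\int_0^\infty\nu\ge K^{-(1+\eta)c\Sigma(t/\sqrt c)-o(1)}$;
- (c) $\big|\int u\nu\big|\le K^{-(1+\eta)c/2}$ for every entire $u$ with $|u(x+\mathrm iy)|\le K^{y^2/2}$.

*Proof.* If $\nu_1$ works for the parameters $(K^c,t/\sqrt c,1)$, then $c^{-1/2}\nu_1(x/\sqrt c)$ works for $(K,t,c)$. So assume $c=1$. Take $\eta\le\rho(t)^2/2$ and put $M=(1+\eta)N$. Using principal square roots, define for $\operatorname{Im}\xi>0$

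$$
\Psi(\xi)=\int_0^t\sqrt{\rho(s)^2-\xi^2}\,ds,\qquad F(\xi)=\frac{e^{-M\Psi(\xi)}}{\big(1+\sqrt{1-\xi^2}\big)^2}.
$$

The function $F$ is holomorphic and extends continuously to $\mathbb R$, where $F(-\xi)=\overline{F(\xi)}$.

The formula $(\operatorname{Re}\sqrt z)^2=(|z|+\operatorname{Re}z)/2$ gives $\operatorname{Re}\sqrt{\rho^2-\xi^2}\ge\operatorname{Im}\xi$. The denominator of $F$ has modulus at least $1+|1-\xi^2|$. Therefore

$$
|F(\xi)|\le e^{-Mt\operatorname{Im}\xi}\min\{1,|\xi|^{-2}\}.
$$

It follows that $\phi(x)=\frac1{2\pi}\int_{\mathbb R}F(\xi)e^{-\mathrm iM\xi x}d\xi$ is real and $|\phi|\le1$. Closing the contour in the upper half-plane shows that $\phi(x)=0$ for $x\le t$. Set

$$
\nu(x)=\big(\phi(x)-\phi(-x)\big)K^{-\eta x^2/2}.
$$

This function is odd, vanishes on $[-t,t]$, and satisfies (a).

For (b), Fubini's theorem gives $\int_0^\infty\nu=M^{-1}\mathbb EF(\Xi)$ with $\Xi\sim\mathcal N(0,\eta N/M^2)$. On $[-\rho(t),\rho(t)]$, the function $F$ is real, even, and at least $\frac14e^{-M\Sigma(t)}\ge\frac14K^{-3/4}$. Outside this interval $|F|\le1$, and $\Xi$ falls outside with probability at most $2/K$. This proves (b).

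For (c), let $\tilde u(\xi)=\int u(x)K^{-\eta x^2/2}e^{-\mathrm iM\xi x}dx$. Moving the line of integration to $y=-\xi$ gives

$$
|\tilde u(\xi)|\le\sqrt{2\pi/(\eta N)}\;e^{-M\xi^2/2}.
$$

Now $\int u\nu=\frac1{2\pi}\int(F(\xi)-F(-\xi))\tilde u(\xi)\,d\xi$, and the integrand vanishes for $|\xi|\le\rho(t)$. For $|\xi|\ge\rho(t)$, identity (1) gives $\operatorname{Re}\Psi(\xi)=(1-\xi^2)_+/2$. Hence on that range

$$
|F(\pm\xi)|\,e^{-M\xi^2/2}\le e^{-M/2}\min\{1,\xi^{-2}\}.
$$

The integral is thus $O(N^{-1/2}e^{-M/2})$, which proves (c). ∎

By (a), for large $K$ we have $\|\nu\|\le1$, and restricting $\nu$ to $|x|\le2/\sqrt\eta$ removes mass at most $K^{-2}$.

## Appendix C. Proofs of the Statements in Section 4

### C.1 Proof of Theorem 4.1

For the upper bound, put $r=e^{-n\Delta^2/2}+\sqrt{\log(2/\delta)/(2K)}$ and

$$
\widehat E(\lambda)=\frac1K\sum_k\mathbb 1\big(\widehat{\mathsf{QV}}_k(h)\ge\lambda-\Delta/2\big)+r .
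$$

By Hoeffding's inequality, each indicator has expectation between $S_\mu(\lambda)-e^{-n\Delta^2/2}$ and $S_\mu(\lambda-\Delta)+e^{-n\Delta^2/2}$. The DKW inequality then gives (5) with $v=2r$, and $e^{-n\Delta^2/2}=K^{-\tau^2/2}$.

For the lower bound, fix $t>\tau$. Let $b^\pm_i=b_i(\vartheta(\pm t))$, and let $d$ be the total variation distance between $b^+$ and $b^-$. Let $\mu_1$ give weight $1/(1+d)$ to the client with $\mathrm{Bernoulli}(\vartheta(t))$ losses, and weight $(b_i^--b_i^+)_+/(1+d)$ to the client with constant loss $i/n$. Define $\mu_0$ by exchanging the signs.

In both networks a client reports $i/n$ with probability $\max\{b_i^+,b_i^-\}/(1+d)$. Lemma B.1 at $\lambda=\vartheta(t)$ gives

$$
v\ge\frac{1-d}{1+d}\ge\frac12\sum_{n/2\le i\le n/2+\sqrt n}b_i^-=K^{-t^2/2+o(1)},
$$

where the last step is (3). Let $t\downarrow\tau$, and recall that $v\ge1/(4\sqrt K)$. ∎

### C.2 Proof of Theorem 4.2

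**Part I: lower bound.** Lemma B.1 covers $\tau\ge2/\pi$. Otherwise fix $t\in(\tau,2/\pi)$. Take $\nu$ from Lemma B.2 with $c=1$, and restrict it to $|x|\le R=2/\sqrt\eta$.

By (4), property (c) applies to $u=\sum_i\pm b_i\circ\vartheta$ for every choice of signs. Hence $\|p^\nu\|_1\le2K^{-(1+\eta)/2}$. By private contraction, the transcripts under $\mu_0$ and $\mu_1$ have KL divergence $O(K^{-\eta})$. Lemma B.1, (7) and (b) give $v_{\rm priv}\ge K^{-(1+\eta)\Sigma(t)-o(1)}$. Let $\eta\downarrow0$ and then $t\downarrow\tau$.

**Part II: upper bound.** We may assume $\tau\le2/\pi$. Write $\theta=\sin^2(\varphi/2)$ with $\varphi\in[0,\pi]$. Put $D=\sqrt{nN}$ and $\xi=j/D$. For $j\le n$, the function $\cos j\varphi$ is a polynomial of degree $j$ in $\theta$. Write

$$
\cos j\varphi=\sum_iA_j(i)b_i(\theta),\qquad B_j=\max_i|A_j(i)| .
$$

Thus $A_j(X)$ is an unbiased estimate of $\cos j\varphi$.

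**Lemma C.1.** Uniformly for $1\le j\le D$, we have $B_j\le K^{\xi^2/2+o(1)}$.

*Proof.* We have $|A_j(0)|=|A_j(n)|=1$. For other $i$, put $q=i/n$ and $z(\psi)=1-q+qe^{\mathrm i\psi}$. Where $z\neq0$, choose a complex $\varphi(\psi)$ with $\sin^2(\varphi/2)=qe^{\mathrm i\psi}/z$. Extracting a Fourier coefficient gives

$$
A_j(i)\,b_i(q)=\frac1{2\pi}\int_{-\pi}^{\pi}z^n\cos(j\varphi)\,e^{-\mathrm ii\psi}\,d\psi .
$$

The identity before (4) gives $\cosh(\operatorname{Im}\varphi)=1/|z|$. Let $n'=n-n/N$. The integrand then has modulus at most $|z|^{n/N}e^{I}$, where

$$
I=\sup_{y\ge0}\big(jy-n'\log\cosh y\big)=(1+o(1))\frac{j^2}{2n}=\frac{N\xi^2}2+o(N).
$$

The second equality holds because $j/n'\to0$. Moreover,

$$
|z|^2=1-4q(1-q)\sin^2(\psi/2)\le e^{-4q(1-q)\psi^2/\pi^2},
$$

so $\frac1{2\pi}\int|z|^{n/N}d\psi\le\sqrt{\pi N/(8nq(1-q))}$. By (2), $|A_j(i)|\le\sqrt{\pi N}\,e^I$. ∎

**Lemma C.2.** There is an even probability density $\kappa$ on $[-\Delta,\Delta]$ whose characteristic function satisfies, uniformly in $j\ge0$,

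$$
|\hat\kappa(j)|\le K^{-\Sigma(\tau)+o(1)}\cdot\begin{cases}K^{(1-\xi^2)/2},&\xi\le1,\\ 2/\xi,&\xi>1.\end{cases}
$$

*Proof.* Let $\operatorname{sh}(z)=\sinh(\sqrt z)/\sqrt z$. For $Z$ uniform on the unit sphere of $\mathbb R^3$, we have $\mathbb Ee^{aZ_1+bZ_2}=\operatorname{sh}(a^2+b^2)$ for real $a,b$, and hence for complex $a,b$.

Put $m=\lceil\sqrt N\rceil$, $w=\tau N/m$ and $r_l=\rho(l\tau/m)$ for $l=1,\dots,m$. Let $\kappa_l$ be the law of $\Delta Z_2/m$ after tilting $Z$ by $e^{wr_lZ_1}$, and let $\kappa=\kappa_1*\dots*\kappa_m$. Since $\Delta D=\tau N$,

$$
\hat\kappa(j)=\prod_{l=1}^m\frac{\operatorname{sh}\big(w^2(r_l^2-\xi^2)\big)}{\operatorname{sh}(w^2r_l^2)} .
$$

The inequality $\sinh(a)/a\ge e^a/(1+2a)$ shows that the product of the denominators is at least $K^{\Sigma(\tau)-o(1)}$.

For real $z$ we have $|\operatorname{sh}(z)|\le e^{\sqrt{z_+}}$. The logarithm of the modulus of the numerator is therefore at most $N$ times a right Riemann sum of the nonincreasing integrand in (1). So the numerator is at most $K^{(1-\xi^2)_+/2}$ in modulus. For $\xi\ge2$ and large $K$, each factor in the numerator is also at most $1/(w\sqrt{\xi^2-1})\le1/\xi$ in modulus. ∎

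For $\gamma\in[0,\pi]$, convolve $\kappa$ with the indicator of $\{\varphi:\operatorname{dist}(\varphi,2\pi\mathbb Z)\ge\gamma\}$. The result is

$$
u_\gamma(\varphi)=1-\frac\gamma\pi-\frac2\pi\sum_{j\ge1}\frac{\sin j\gamma}{j}\,\hat\kappa(j)\cos j\varphi . \tag{8}
$$

It takes values in $[0,1]$. On $[0,\pi]$, it equals $1$ for $\varphi\ge\gamma+\Delta$ and $0$ for $\varphi\le\gamma-\Delta$. By Lemma C.2, the terms with $j>D$ contribute at most $K^{-\Sigma(\tau)+o(1)}$.

*The protocol.* Let $H=\sum_{j\le D}1/j$ and $c_\alpha=\tanh(\alpha/2)$. The server independently sends client $k$ an index $j_k\le D$, equal to $j$ with probability $1/(jH)$. The client returns a sign $Y_k$ with conditional mean $c_\alpha A_{j_k}(X_k)/B_{j_k}$. This is $\alpha$-private because $(1+c_\alpha)/(1-c_\alpha)=e^\alpha$. The server forms

$$
\hat u_\gamma=1-\frac\gamma\pi-\frac1K\sum_{k=1}^K\frac{2H}{\pi c_\alpha}\,\hat\kappa(j_k)B_{j_k}Y_k\sin(j_k\gamma).
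$$

Its expectation is the $\mu$-average of (8), truncated at $D$. By the two lemmas, every summand is at most $K^{1/2-\Sigma(\tau)+o(1)}$ in modulus. Its derivative in $\gamma$ is at most $D$ times that bound.

Apply Hoeffding's inequality on a uniform grid of $\lceil DK\rceil$ values of $\gamma$. Since $\log D=K^{o(1)}$, there is a deterministic $r=K^{-\Sigma(\tau)+o(1)}$ such that $\sup_\gamma|\hat u_\gamma-\mathbb E_\mu u_\gamma|\le r$ with probability at least $1-\delta$.

For $\lambda\in(\Delta,1]$, output $\widehat E(\lambda)=\hat u_\gamma+r$ with $\gamma=\arccos(1-2\lambda)-\Delta$. Since $d\varphi/d\theta\ge2$, we have $\gamma\ge0$ and

$$
\mathbb 1(\theta\ge\lambda)\le u_\gamma(\varphi)\le\mathbb 1(\theta\ge\lambda-\Delta).
$$

Output $1$ for $\lambda\le\Delta$ and $0$ for $\lambda>1$. This gives (5) with $v=2r$. ∎

### C.3 Proof of Theorem 4.4

The classes $\mathcal U_\tau$ increase with $\tau$. If $U\in\mathcal U_\tau$ and $0<c\le1$, then $c^2U(\cdot/c)\in\mathcal U_{c\tau}$. Hence $c^2V(\tau)\le V(c\tau)\le V(\tau)$, so $V$ is nondecreasing and continuous.

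We need two analytic lemmas.

**Lemma C.3.** Let $F_K$ be holomorphic on a fixed disc centered at $x_0$. Suppose that $|F_K|\le K^{O(1)}$ on the disc and $|F_K|\le K^{o(1)}$ on a fixed radius of it. For every $\eta>0$, there is a neighborhood of $x_0$ on which $|F_K'|\le K^\eta$ for all large $K$.

*Proof.* Slit the disc along the radius. By the two-constants theorem, $N^{-1}\log|F_K|\le C\varpi+o(1)$, where $\varpi$ is the harmonic measure of the circle. The tip $x_0$ is a regular boundary point, so $\varpi\to0$ there. Thus $|F_K|\le K^{\eta/2}$ on a fixed neighborhood of $x_0$. Apply Cauchy's estimate. ∎

**Lemma C.4.** Let $a>0$ and let $\Omega$ be continuous. Suppose that, along a sequence of $K$, entire functions $u_K$ satisfy, locally uniformly,

$$
|u_K-\operatorname{sgn}|\le K^{-a+o(1)}\ \text{ on }T_t,\qquad |u_K|\le K^{-a+\Omega+o(1)}\ \text{ on }\mathbb C .
$$

Then there is a subharmonic $U\le\Omega$ with $U\le0$ on $T_t$ and $\max_{[-t,t]}U\ge a$.

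*Proof.* Let $U_K=a+N^{-1}\log|u_K'|$. Cauchy's estimate with radius $1/N$ gives $U_K\le\Omega+o(1)$ locally uniformly. Since $|u_K(t)-u_K(-t)|\ge1$, we also have $\max_{[-t,t]}U_K\ge a-o(1)$.

Subharmonic compactness gives a limit $U$ with $\max_{[-t,t]}U\ge a$. We have $U\le\Omega$ almost everywhere, and hence everywhere by the sub-mean inequality. For $x_0\in T_t$, apply Lemma C.3 to $K^a(u_K-\operatorname{sgn}x_0)$. For every $\eta>0$ it gives $U_K\le\eta$ near $x_0$, and so $U(x_0)\le0$. ∎

**Part I: lower bound.** Suppose that $v_{\rm full}\le K^{-a}$ along a subsequence, with $a>0$. Lemma B.1 gives $a\le1/2$. We show that $a\le V(t)$ for every $t>\tau$.

Use the notation of (7), with $R\to\infty$, $R\le N$ and $R^2N/n\to0$. For $g\in\mathbb R^{n+1}$, put $u_g=\sum_ig_i\,b_i\circ\vartheta$ and $\|g\|^2=\sum_ip_i^\circ g_i^2$. Give $C(\mathcal T)\times\mathbb R^{n+1}$ the norm $\|\phi\|_\infty+\|g\|/(3\sqrt K)$. Let $d$ be the distance from $(\operatorname{sgn},0)$ to the subspace $\{(u_g,g)\}$.

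The Hahn–Banach theorem gives a signed measure $\nu$ on $\mathcal T$ with

$$
\|\nu\|\le1,\qquad\int\operatorname{sgn}\,d\nu=d,\qquad\Big|\int u_g\,d\nu\Big|\le\frac{\|g\|}{3\sqrt K}\quad\text{for all }g .
$$

By the symmetry $x\mapsto-x$, $i\mapsto n-i$, we may replace $\nu$ by its odd part. The last condition says that $\sum_i(p_i^\nu)^2/p_i^\circ\le1/(9K)$. By (7), the full data under $\mu_1$ and $\mu_0$ then have KL divergence at most $2/9$. Lemma B.1 gives $d/2\le K^{-a}$. Hence some $g$ satisfies

$$
|u_g-\operatorname{sgn}|\le2K^{-a}\ \text{ on }\mathcal T,\qquad \|g\|\le6K^{1/2-a}.
$$

For bounded $\zeta\in\mathbb C$ and bounded $z\in\mathcal T$, write $q=\vartheta(z)$. The Cauchy–Schwarz inequality gives

$$
|u_g(\zeta)|^2\le\Big(1+\frac{|\vartheta(\zeta)-q|^2}{q(1-q)}\Big)^n\sum_ig_i^2b_i(q)\le K^{|\zeta-z|^2+o(1)}\sum_ig_i^2b_i(q).
$$

The last sum has $G^\circ$-average $\|g\|^2$. It is therefore at most $2RN\|g\|^2$ for some $z$ within $1/N$ of a point of $T_t$ nearest to $\zeta$. Thus $|u_g|\le K^{-a+\Omega_t+o(1)}$ locally uniformly. Lemma C.4 gives $a\le V(t)$. Let $t\downarrow\tau$.

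**Part II: upper bound.** By Theorems 4.1 and 4.2, it suffices to take $\tau\le2/\pi$ and achieve slack $K^{-a+o(1)}$ whenever $\tau^2/2<a<\min\{V(\tau),1/2\}$.

Choose $t<\tau$ with $V(t)>a$. Multiplying a suitable member of $\mathcal U_t$ by a constant below one, we obtain a subharmonic $U$, a point $x_0\in(-t,t)$ and $\beta\in(2a,1)$ with

$$
U(x_0)=a,\qquad U\le0\ \text{ on }T_t,\qquad U\le\beta\,\Omega_t .
$$

Define $\omega(x)=(t-|x|)_+^2$ for $|x|\ge t/2$, and $\omega(x)=t^2/2-x^2$ for $|x|\le t/2$. Then

$$
U(\zeta)\le Q(\zeta):=\tfrac\beta2\big(1+y^2+\omega(x)\big).
$$

Indeed, $Q=\beta\Omega_t$ for $|x|\ge t/2$. In the strip $|x|<t/2$, the function $Q$ is harmonic and $U-Q$ is bounded above, so the Phragmén–Lindelöf principle applies. We also need

$$
\omega(x')-(x'-x)^2\le\tfrac12(t^2-x^2)_+\qquad\text{for all real }x,x'. \tag{9}
$$

For $|x|\ge t$ or $|x'|\geq t$, this follows from $\omega(x')\le(t-|x'|)_+^2$. Now let $|x|<t$. If $|x'|\le t/2$, use $x'^2+(x'-x)^2\ge x^2/2$. If $t/2\le x'\le t$, the left side is $(t-x)(t+x-2x')\le(t-x)x\le(t^2-x^2)/2$. The remaining case is symmetric.

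Fix $\beta'\in(\beta,1)$, and put $\eta=(1-\beta')/2$ and $s=\sqrt{8/\eta}$. Let $R$ be a sufficiently large constant depending on these choices. Write

$$
e(x)=K^{-a+\beta(t^2-x^2)_+/2}\le1 .
$$

*Step 1: a smoothed step function.* Apply extension from a point with $\psi=NU$ on $|\zeta|<R+1$. Put $k(\zeta)=w(\zeta)\overline{w(\bar\zeta)}$, so that $k\ge0$ on the real axis and $k(x_0)=1$. The sub-mean inequality for $|w|^2$ on discs of radius $1/N$, with the upper semicontinuity of $U$, gives

$$
|k|\le K^{-a+Q+o(1)}\ \text{ on }|\zeta|\le R,\qquad k\le K^{-a+o(1)}\ \text{ on }T_t\cap[-R,R].
$$

Moreover, $Z=\int_{-t}^tk\ge K^{-o(1)}$. Otherwise $Z\le K^{-\gamma}$ along a subsequence for some $\gamma>0$, and $K^\gamma\int_{x_0}^\zeta k$ would contradict Lemma C.3.

With $\Phi$ the standard normal CDF, let

$$
u_1(\zeta)=\frac{1-e(0)}{Z}\int_{-t}^\zeta k+e(0)\,\Phi\big(\sqrt{\beta N}\,\zeta\big).
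$$

On $|\zeta|\le R$, this function has three properties:

- (i) $|u_1(x)-\mathbb 1(x>0)|\le K^{-a+o(1)}$ for $x\in T_t$;
- (ii) $\min\{u_1(x),1-u_1(x)\}\ge K^{-o(1)}e(x)$ for $x\in[-t,t]$;
- (iii) $|u_1|\le K^{-a+Q+o(1)}$.

Properties (i) and (ii) follow from the bounds on $k$, its nonnegativity, and Gaussian tail estimates. For (iii), integrate $u_1'$ vertically from the real axis and use $\beta>2a$.

*Step 2: a polynomial.* By (iii), $|u_1|\le K^{1+\beta|\zeta|^2/2}$ on the disc. Let $u$ be its Taylor polynomial at $0$ of degree $L=\lfloor\beta NR^2\rfloor$. For $|\zeta|\le R/2$, Cauchy's estimates give

$$
|u-u_1|\le K^{1+\beta R^2/2}\,2^{-L}\le1/K,
$$

because $\log2>1/2$ and $R$ is large. So $u$ satisfies (i)–(iii) on this smaller disc. On the whole plane,

$$
|u(\zeta)|\le(L+1)K^{1+\beta|\zeta|^2/2}. \tag{10}
$$

To see this, use Cauchy's estimates at radius $\min\{|\zeta|,R\}$, together with $(|\zeta|/R)^L\le K^{\beta(|\zeta|^2-R^2)/2}$ for $|\zeta|\ge R$.

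*Step 3: an unbiased estimate.* Fix a center $\lambda_0$. For a client with risk $\theta$, put $x=2(\theta-\lambda_0)\sqrt{n/N}$ and $p(\theta)=u(x)$. From $n_1=n-\lceil\eta n\rceil$ of its rounded losses $\ell_1,\dots,\ell_{n_1}$, form

$$
g=\sum_{j\le L}\frac{p^{(j)}(\theta)}{j!}\binom{n_1}j^{-1}\sum_{|A|=j}\ \prod_{i\in A}(\ell_i-\theta).
$$

By Taylor's formula, this function of the count is unbiased for $p$ at every parameter value. Such a function is unique, so $g$ does not depend on $\theta$. The products are orthogonal, and $n_1-L\ge\beta'n$ for large $K$. Therefore

$$
\mathbb E_\theta g^2=\sum_j\frac{p^{(j)}(\theta)^2\,(\theta(1-\theta))^j}{j!^2\binom{n_1}j}\le\sum_j\frac{u^{(j)}(x)^2}{j!\,(\beta'N)^j}=\frac{\beta'N}\pi\int_{\mathbb C}|u(\zeta')|^2K^{-\beta'|\zeta'-x|^2}\,dA(\zeta').
$$

Suppose that $|x|\le t+2s$. By (10), the region $|\zeta'|>R/2$ contributes $o(1)$ when $R$ is large. On the remaining disc use (iii) and (9). This gives

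$$
\mathbb E_\theta g^2\le K^{\beta-a+o(1)}e(x)\le K. \tag{11}
$$

*Step 4: localization.* The other $\lceil\eta n\rceil$ bits give an independent empirical estimate $\hat x$ of $x$. By Hoeffding's inequality, $\mathbb P(|\hat x-x|\ge s)\le2K^{-4}$. Define the score $W$ to be $1$ if $\hat x>t+s$, and $0$ if $\hat x<-t-s$. Otherwise, let $W$ be $g$ clipped to $[-K^2,K^2]$.

If $|x|>t+2s$, then $W=\mathbb 1(x>0)$ except with probability $2K^{-4}$. If $|x|\le t+2s$, clipping changes the mean of $g$ by at most $\mathbb E_\theta g^2/K^2\le1/K$. Hence, uniformly over all $\theta\in[0,1]$, the mean $\mathbb E_\theta W$ satisfies (i) and (ii), and $\mathbb E_\theta W^2$ satisfies (11).

*Step 5: aggregation.* Let $\lambda_0$ range over a grid in $[-1,1]$ of spacing $(\tau-t)\sqrt{N/n}$. At each grid point, estimate $\mathbb EW$ by a median of means $\hat m(\lambda_0)$. Since $\log n=K^{o(1)}$, with probability $1-\delta$ each error is at most

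$$
\sqrt{K^{\beta-1-a+o(1)}\,\mathbb E_\mu e(x)}\le K^{-a}+K^{\beta-1+o(1)}\,\mathbb E_\mu e(x).
$$

Since $\beta<1$, the margin in (ii) absorbs the part of the last term that comes from $|x|\le t$. The part from $|x|>t$ is at most $K^{-a}$. With $\Delta'=\frac t2\sqrt{N/n}$ and a deterministic $r=K^{-a+o(1)}$, we obtain

$$
S_\mu(\lambda_0+\Delta')-r\le\hat m(\lambda_0)\le S_\mu(\lambda_0-\Delta')+r .
$$

For $\lambda\in[0,1]$, output $\hat m(\lambda_0)+r$ at the largest grid point $\lambda_0\le\lambda-\Delta'$. Output $1$ for $\lambda<0$ and $0$ for $\lambda>1$. This certificate has delay $\Delta$ and slack $2r$.

**Part III: the explicit bound in (6).** Take $t$ slightly above $\tau$ and $c=1+t^2/2$. Restrict the function of Lemma B.2 to $|x|\le2/\sqrt\eta$, and use (7) with $R=2/\sqrt\eta+3$. Let $I$ be the set of $i$ with $\vartheta(-R)\le i/n\le\vartheta(R)$, so that $|I|=O(\sqrt{nN})$.

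For $i\in I$, equations (2) and (4) give

$$
|b_i(\vartheta(\zeta))|\le K^{y^2/2}\max_{q\in[0,1]}b_i(q)\le n^{-1/2}K^{y^2/2}.
$$

Property (c) yields $|p_i^\nu|\le2n^{-1/2}K^{-(1+\eta)c/2}$. Every point of $[-R,R]$ is within $t$ of $\mathcal T$, so (3) gives $p_i^\circ\ge n^{-1/2}K^{-t^2/2-o(1)}$. By Hoeffding's inequality, $\sum_{i\notin I}|p_i^\nu|\le2K^{-4}$.

The squared Hellinger distance between $p^{(0)}$ and $p^{(1)}$ is therefore at most

$$
2\sum_{i\in I}\frac{(p_i^\nu)^2}{p_i^\circ}+\sum_{i\notin I}|p_i^\nu|\le K^{-1-\eta c+o(1)}=o(1/K).
$$

Lemma B.1 and (b) give $v_{\rm full}\ge K^{-(1+\eta)c\Sigma(t/\sqrt c)-o(1)}$. Let $\eta\downarrow0$ and $t\downarrow\tau$, and compare with Part II.

For $\tau\le2/\pi$ we have $\Sigma(\tau)=\big(\arcsin z+z\sqrt{1-z^2}\big)/\pi$, where $z=\pi\tau/2$. At $\tau=0.52$, the bound in (6) is below $0.494$. Hence $\tau_*>0.52$.

**Part IV: the strict inequality in (6).** Truncate the series for $2u_{\pi/2}-1$ in (8) at $j\le D$, and substitute $\varphi=\pi/2+\zeta\sqrt{N/n}$. Here $|\cos j\varphi|\le K^{\xi|y|}$. By Lemma C.2, the resulting functions satisfy Lemma C.4 with $t=\tau$, $a=\Sigma(\tau)$ and $\Omega=(1+y^2)/2$. We obtain $U_0\in\mathcal U_\tau$ with $U_0\le(1+y^2)/2$ and $U_0(x_0)\ge\Sigma(\tau)$ for some $x_0\in(-\tau,\tau)$.

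The function

$$
H_0(\zeta)=\frac{1+y^2}2+\frac{\tau^2}{12}-\frac{x^2+(y-2)^2}4
$$

is harmonic, is negative on $\mathbb R$, and exceeds $U_0$ near $2\mathrm i$. It lies strictly below $\Omega_\tau$, because $x^2/4+(\tau-|x|)_+^2/2\ge\tau^2/6$. Thus $U_1=\max\{U_0,H_0\}\in\mathcal U_\tau$. Near the segment $[x_0,2\mathrm i]$, the function $U_1$ stays a positive distance below $\Omega_\tau$. So there are a smooth $\psi$ and $\gamma>0$ with $U_1\le\psi\le\Omega_\tau-\gamma$ there.

Let $U_2$ be the Poisson modification of $U_1$ in the $r$-neighborhood of the segment. For small $r$, this neighborhood avoids $T_\tau$. Let $\ell$ be the distance to the line through the segment. For a constant $C$ independent of $r$, the function $\psi+C(r^2-\ell^2)$ is a superharmonic majorant of $U_1$ on the neighborhood. It therefore also majorizes $U_2$, and so $U_2\in\mathcal U_\tau$ for small $r$.

Finally, $U_1$ is not harmonic on this neighborhood, since it equals $H_0$ near $2\mathrm i$ but not at $x_0$. The strong maximum principle gives

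$$
V(\tau)\ge U_2(x_0)>U_1(x_0)\ge\Sigma(\tau).
$$

In particular $V(2/\pi)>1/2$, and continuity gives $\tau_*<2/\pi$. ∎

## Appendix D. Proofs of the Statements in Section 5

*Proof of Theorem 5.1.* By Jensen's inequality, we may average $d\mu'/d\mu$ over $\{\theta\ge\lambda\}$ and over its complement. Hence $J_\mu=\Gamma\circ S_\mu$, where

$$
\Gamma(p)=\sup\big\{q\in[0,1]:\ q\le\Lambda p,\ \ 1-q\le\Lambda(1-p),\ \ \mathcal D_f(\mathrm{Ber}(q)\Vert\mathrm{Ber}(p))\le\varepsilon\big\}.
$$

The feasible pairs $(p,q)$ form a convex set containing the diagonal. So $\Gamma$ is concave and $p\le\Gamma(p)\le\min\{1,\Lambda p\}$. It follows that $\Gamma$ is nondecreasing and $\Lambda$-Lipschitz. Its slope is at least $1/2$ on $[0,p_0]$, where $p_0=1/(2\Lambda)$.

Applying $\Gamma$ to an ordinary certificate, clipped to $[0,1]$, gives $v^f\le\Lambda v$.

Conversely, replace each client's losses by zeros with probability $1-p_0$, independently across clients. Each policy can simulate this step, and it multiplies $S_\mu(\lambda)$ by $p_0$ for $\lambda>0$. Run a robust certificate, clip it to $[0,\Gamma(p_0)]$, and apply the $4\Lambda$-Lipschitz map $\Gamma^{-1}/p_0$. Output the result for $\lambda>\Delta$, and $1$ otherwise. This gives $v\le4\Lambda v^f$. ∎

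*The uncapped KL ball.* Under $\mu_0$ all clients have loss $0$. Under $\mu_1$ a fraction $p=1/(4K)$ have loss $1$ instead. The data are at total variation distance at most $1/4$. We have $J_{\mu_0}(1-\Delta)=0$. Since $\mathrm{kl}(q,p)\le q\log(1/p)$ for $q\ge p$, we also have $J_{\mu_1}(1)\ge\varepsilon/\log(4K)$ for large $K$. The argument of Lemma B.1 applies. ∎

## Appendix E. Proofs of the Remarks in Section 6

*Proof of Remark 6.1.* Only the last claim needs proof. The quantity $v_{\rm full}$ is nonincreasing in $n$ and in $\Delta$, so we may assume $\Delta\ge1/N$. For any fixed $\tau>0$, the integer $n'=\lfloor\tau^2N/\Delta^2\rfloor$ eventually exceeds $n$, and $\Delta\le\tau\sqrt{N/n'}$. Theorem 4.4 gives $v_{\rm full}\ge K^{-V(\tau)-o(1)}$. Let $\tau\downarrow0$. ∎

*Proof of Remark 6.2.* The cost of privacy follows from Theorems 4.2 and 4.4. In the one-bit protocol, a single client moves $\hat u_\gamma$ by at most $K^{-1/2-\Sigma(\tau)+o(1)}$. Enlarging $r$ by $\sqrt K$ times this amount covers the faulty clients.

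For the converse, Lemma B.1 covers $\tau\ge2/\pi$. Otherwise, the two dataset laws in Part I of Appendix C.2 are at total variation distance $o(K^{-1/2})$. The two networks can therefore be coupled to differ in at most $\sqrt K$ datasets with probability $1-o(1)$. The adversary uses this coupling to turn one into the other, and the argument of Lemma B.1 applies. ∎
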